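\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Heavy-Tailed Lower Bound\\
for Polyak--\L{}ojasiewicz Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ou and Wang proved a lower bound, tight up to logarithms, for randomized
minimization of smooth Polyak--\L{}ojasiewicz (PL) objectives when the
gradient noise has a finite $\alpha$-moment ($1<\alpha\le2$). We give a short,
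self-contained proof of their theorem. A \textbf{single} chain of radial bumps
with random centers yields both the noiseless and the stochastic term, and a
ratio of volumes replaces compactification and random rotation. The argument
also reduces the required dimension to one that is \textbf{nearly linear} in
the condition number and polylogarithmic in the accuracy and the noise level.
\end{abstract}

\tableofcontents

\section{Introduction}

An $L$-smooth function that satisfies the Polyak--\L{}ojasiewicz inequality
$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ can be minimized efficiently whether
or not it is convex. Gradient descent reduces a gap $\Delta_0$ to $\epsilon$ in
$O(\kappa\log(\Delta_0/\epsilon))$ steps, where $\kappa=L/\mu$
\citep{Polyak1963,Karimi2016}.

Noise adds a second cost. If the gradient errors are centered and have
$\alpha$-moment at most $\sigma^\alpha$, then \citet[Theorem~3.1]{OuWang2026}
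show that, in high dimension, every randomized algorithm needs
\begin{equation}\label{eq:rate}
 \Omega\left(\kappa\log\frac{\Delta_0}{\epsilon}
 +\kappa\Bigl(\frac{\sigma^2}{\mu\epsilon}\Bigr)^{\frac{\alpha}{2(\alpha-1)}}\right)
\end{equation}
oracle calls. They also give an algorithm that attains this rate up to
logarithms.

The length of their lower-bound proof comes from a conflict between hiding and
geometry. A randomly rotated chain hides its directions only from queries of
bounded norm, since a long vector has a large inner product with most
directions. The chain must therefore be composed with a bounded map. The PL
inequality is a condition at every point of the space, and it has to be proved
again after that composition. All of this is done twice, once for each term of
\eqref{eq:rate}. This leads to the question we address:
\begin{center}
\textit{Is there one hard family that resists queries of any size\\
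and satisfies the PL inequality for an evident reason?}
\end{center}

\subsection{Our Contributions}
We construct such a family by hiding points instead of directions. A query,
however long, is unlikely to land near a random point.
\begin{itemize}
\item \textbf{One instance for both terms.}
The two terms of \eqref{eq:rate} come from two values of the initial gap in the
same construction (Theorem~\ref{thm:main}).

\item \textbf{Elementary geometry and hiding.}
The PL inequality holds because the terms of each block gradient cannot cancel
(Lemma~\ref{lem:pl}). Hiding holds because halving the radius of a ball in
$\R^n$ divides its volume by $2^n$ (Lemma~\ref{lem:hide}). No earlier lower
bound and no concentration of measure is used.

\item \textbf{A smaller dimension.}
Each link of the chain needs only logarithmically many coordinates
(Table~\ref{tab:comparison}).
\end{itemize}

\begin{table}[htbp]
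\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
 & \textbf{\citet{OuWang2026}} & \textbf{This paper}\\
\midrule
Hard families & two & one\\
Compactifications & two & none\\
PL inequalities to verify & four & one\\
Hiding argument & two Haar-rotation lemmas & a ratio of volumes\\
Dimension
 & $\widetilde O(\kappa^2[\Delta_0/\epsilon+Q_\epsilon])$
 & $O(\kappa A_\epsilon\log(\kappa[A_\epsilon+Q_\epsilon]))$\\
\bottomrule
\end{tabular}
\caption{Two proofs of \eqref{eq:rate}. See \eqref{eq:notation} for
$A_\epsilon$ and $Q_\epsilon$.}
\label{tab:comparison}
\end{table}

\paragraph{Comparison with \citet{OuWang2026}.}
We use their function class, oracle class and algorithm class, and we recover
their Theorem~3.1 for all $1<\alpha\le2$ and $\sigma\ge0$.
Appendix~\ref{app:comparison} checks the implication. Their upper bounds and
fixed-dimensional results are separate statements, which we neither use nor
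reprove.

\subsection{Related Work}

\paragraph{Polyak--\L{}ojasiewicz (PL) condition.}
\citet{Yue2023} proved the first term of \eqref{eq:rate} for deterministic
methods, using a chain with geometrically decreasing amplitudes.
\citet[Theorem~4.3]{Masiha2026} obtain the second term for $\alpha=2$ and
randomized methods, within the random-rotation framework. The finite-sum bound
of \citet{Peng2026} implies the first term for randomized methods, and their
chain is the closest to ours. It already has independent blocks, geometric
weights, and a PL proof that charges the tail of the chain to the first gate
that is not open. We use all three ideas. Their gates test directions through a
bounded radial map, and their PL proof also uses strong convexity on the open
part of the chain. Radial bumps make both steps unnecessary.

\paragraph{Heavy-tailed stochastic optimization.}
Revealing the next link of a chain only with a small probability is the device
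of \citet{Arjevani2023}. It was calibrated to an $\alpha$-moment by
\citet{Zhang2020} for stationarity and by \citet{OuWang2026} for PL objectives.
Our oracle applies it to a whole link rather than to one coordinate.

\paragraph{Lower bounds.}
Links of product form whose derivatives share a sign go back to
\citet{Carmon2020}, and ours are a radial version of theirs. Bumps on hidden
balls, a small-ball estimate in logarithmic dimension, and a coupling with a run
that suppresses the unseen bumps appear in \citet{Zhang2026}, who study
zeroth-order stationarity on a bounded domain. What we add is the objective
\eqref{eq:f}, in which the same radial structure gives both the hiding and the
global PL inequality.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Norms are Euclidean and $\log$ is the natural logarithm. Subscripts on vectors
denote blocks of coordinates, and superscripts denote time. Given
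$L,\mu,\Delta_0,\epsilon>0$, $\sigma\ge0$ and $1<\alpha\le2$, put
\begin{equation}\label{eq:notation}
 \kappa:=\frac L\mu,\qquad
 \theta_\alpha:=\frac{\alpha}{2(\alpha-1)},\qquad
 A_\epsilon:=\log\frac{\Delta_0}{\epsilon},\qquad
 Q_\epsilon:=\Bigl(\frac{\sigma^2}{\mu\epsilon}\Bigr)^{\theta_\alpha}.
\end{equation}

\paragraph{Problem setup.}
A function is $L$-smooth if its gradient is $L$-Lipschitz. We write
$f^\star:=\inf f$.

\begin{definition}[Smooth PL class]
The class $\mathcal F_d(L,\mu,\Delta_0)$ consists of the $L$-smooth functions
$f:\R^d\to\R$ with $f(0)-f^\star\le\Delta_0$ and
$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x\in\R^d$.
\end{definition}

\paragraph{Oracle model and adaptive queries.}
An algorithm with budget $T$ chooses queries $x^1,\dots,x^T$ and an output
$\widehat x_T=x^{T+1}$. Each is an arbitrary measurable function of a random
seed and the earlier replies. An algorithm that stops early is padded with
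ignored queries. The reply to $x^t$ is $G(x^t,\xi_t)$, where the $\xi_t$ are
i.i.d.\ and independent of the seed.

\begin{definition}[Heavy-tailed oracle]
A measurable oracle $G$ belongs to $\mathcal O_{\alpha,\sigma}(f)$ if, for every
$x$,
\[
 \E\,G(x,\xi)=\nabla f(x),\qquad
 \E\|G(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha .
\]
\end{definition}

Every call uses a fresh $\xi_t$. Hence these conditions also hold conditionally
on the past, and repeated samples at one point are conditionally independent.
Such an oracle is therefore admissible in the model of \citet{OuWang2026}.

\section{Lower Bound in the High-Dimensional Setting}\label{sec:lower}

We state the bound with explicit constants, which we have not optimized.

\begin{theorem}\label{thm:main}
Let $1<\alpha\le2$, $\sigma\ge0$, $\kappa\ge2^{29}$ and
$0<\epsilon\le e^{-8}\Delta_0$. Put
\[
 T_\epsilon:=\kappa\bigl(A_\epsilon+2^{-42\theta_\alpha}Q_\epsilon\bigr),
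\]
and let $d\ge\kappa A_\epsilon\log T_\epsilon$. For every adaptive randomized
algorithm with budget $T\le2^{-34}T_\epsilon$, there are
$f\in\mathcal F_d(L,\mu,\Delta_0)$ and $G\in\mathcal O_{\alpha,\sigma}(f)$ such
that
\[
 \Pp\bigl(f(\widehat x_T)-f^\star\ge6\epsilon\bigr)\ge\tfrac34 .
\]
In particular, guaranteeing $\E[f(\widehat x_T)-f^\star]\le\epsilon$ on these
classes takes $\Omega_\alpha(\kappa A_\epsilon+\kappa Q_\epsilon)$ calls.
\end{theorem}

\noindent\textbf{Hard Instance: Idea.}
Split $x$ into blocks, and hide a uniform point $u_i$ in a known ball of radius
$a_i$ in block $i$. Link $i$ is the product of a narrow bump around $u_{i-1}$,
the \emph{gate}, and a wide bump around $u_i$, the \emph{well}. Up to a
constant, the objective is half the squared distance to the known balls minus
the sum of the links. Every term pulls $x_i$ toward $u_i$. At the first block
$j$ that is far from its center, the gradient therefore has norm at least of
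order $a_j$. The radii decay so that the later links have total height
$O(\kappa a_j^2)$, which gives the PL inequality (Lemma~\ref{lem:pl}). The
oracle shows the last active link with probability $q$
(Lemma~\ref{lem:oracle}), and the gates are too small to find by guessing
(Lemma~\ref{lem:hide}). Starting from a gap $\Delta$, an algorithm must cross
about $\kappa\log(\Delta/\epsilon)$ links, at about
$1/q\asymp1+(\sigma^2/(\mu\Delta))^{\theta_\alpha}$ calls each. The choice
$\Delta=\Delta_0$ gives the first term and $\Delta\asymp\epsilon$ gives the
second. Appendix~\ref{app:proof} contains the whole proof.

\section{Conclusion and Future Directions}

One chain of hidden points accounts for both terms of the heavy-tailed PL lower
bound. Applied with $\Delta_0=e^8\epsilon$, Theorem~\ref{thm:main} shows that
the stochastic term carries the full factor $\kappa$ already in dimension
$O(\kappa\log(\kappa[1+Q_\epsilon]))$. By \citet[Section~5]{OuWang2026}, this
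factor is absent, up to logarithms, in fixed dimension
$d\le1+\alpha/(\alpha-1)$. Our argument does not determine how it grows between
these two regimes.

\begin{thebibliography}{99}

\bibitem[Arjevani et~al.(2023)]{Arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem[Carmon et~al.(2020)]{Carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[Karimi et~al.(2016)]{Karimi2016}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the
Polyak--\L{}ojasiewicz condition. In \emph{ECML PKDD}, 2016.

\bibitem[Masiha et~al.(2026)]{Masiha2026}
S.~Masiha, N.~Kiyavash, and P.~Thiran.
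Sharp first-order lower bounds under $\alpha$-Polyak--\L{}ojasiewicz
conditions. arXiv:2606.28278 (revised version), 2026.

\bibitem[Ou and Wang(2026)]{OuWang2026}
W.~Ou and X.~Wang.
Tight heavy-tailed complexity bounds for optimizing Polyak--\L{}ojasiewicz
objectives. arXiv:2609.03990, 2026.

\bibitem[Peng et~al.(2026)]{Peng2026}
Y.~Peng, Z.~Tang, and W.~Jia.
Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum
optimization under individual smoothness. arXiv:2609.00045, 2026.

\bibitem[Polyak(1963)]{Polyak1963}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics},
3(4):864--878, 1963.

\bibitem[Yue et~al.(2023)]{Yue2023}
P.~Yue, C.~Fang, and Z.~Lin.
On the lower bound of minimizing Polyak--\L{}ojasiewicz functions.
In \emph{COLT}, PMLR 195:2948--2968, 2023.

\bibitem[Zhang et~al.(2026)]{Zhang2026}
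H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin.
Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls.
arXiv:2610.00275, 2026.

\bibitem[Zhang et~al.(2020)]{Zhang2020}
J.~Zhang, S.~P. Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, and S.~Sra.
Why are adaptive methods good for attention models? In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Comparison with Ou and Wang (2026)}\label{app:comparison}

Theorem~3.1 of \citet{OuWang2026} asserts \eqref{eq:rate} for the expected
error, with constants depending on $\alpha$. It assumes that $\kappa$ is above a
constant, that $\epsilon/\Delta_0$ is below a constant, and that $d$ is above a
threshold of order $\kappa^2(\Delta_0/\epsilon+Q_\epsilon)$ times logarithmic
factors. Theorem~\ref{thm:main} has the same conclusion and the same first two
hypotheses. Its dimension threshold is of smaller order, because
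$\log s\le\sqrt s$ gives
\[
 \kappa A_\epsilon\log T_\epsilon
 \le\kappa^{3/2}A_\epsilon\sqrt{A_\epsilon+Q_\epsilon}
 \le\tfrac12\kappa^{3/2}\bigl(A_\epsilon^2+A_\epsilon+Q_\epsilon\bigr)
 \le\kappa^{3/2}\Bigl(\frac{\Delta_0}{\epsilon}+Q_\epsilon\Bigr).
\]

\section{Proofs for Section~\ref{sec:lower}}\label{app:proof}

We define the objective and verify its geometry, then define the oracle and
bound what it reveals. The two free parameters $\Delta$ and $N$ are chosen last.

Multiplying $f,G$ and $L,\mu,\Delta_0,\sigma,\epsilon$ by one positive constant
gives an equivalent problem with the same $\kappa$, $A_\epsilon$ and
$Q_\epsilon$. We may therefore assume $L=40$. Throughout,
\begin{equation}\label{eq:m}
 m:=2^{-29}\kappa\ge1,\qquad\text{so that}\qquad \mu m=40\cdot2^{-29}.
\end{equation}

\subsection{Radial chain and the global PL inequality}

Fix $0<\Delta\le\Delta_0$ and an integer $1\le N\le d$. Write $x\in\R^d$ as
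$(x_1,\dots,x_N)$, where every block has dimension at least
$n:=\lfloor d/N\rfloor$. Define radii $a_i>0$ by $a_i^2:=(\Delta/m)e^{-i/m}$ for
$i\ge0$. They satisfy
\begin{equation}\label{eq:tail}
 \sum_{i>j}a_i^2=\frac{a_j^2}{e^{1/m}-1}\le m\,a_j^2\qquad(j\ge0).
\end{equation}
Let $K_i$ be the closed ball of radius $a_i$ about the origin of block $i$, and
put
\[
 K:=K_1\times\dots\times K_N,\qquad D(x):=\tfrac12\dist(x,K)^2 .
\]
As for any closed convex set, $\nabla D(x)=x-\Pi_K(x)$, where $\Pi_K$ is the
projection onto $K$, and $D$ is $1$-smooth.

We use one bump profile, the nonincreasing $C^1$ function
\[
 \psi(r):=\begin{cases}
 1-r^2/2,&0\le r\le1,\\
 (2-r)^2/2,&1\le r\le2,\\
 0,&r\ge2.
 \end{cases}
\]
In any dimension, $z\mapsto\psi(\|z\|)$ takes values in $[0,1]$ and is
$1$-Lipschitz and $1$-smooth. Indeed, its gradient is continuous and has norm
$|\psi'(r)|\le1$, where $r=\|z\|$. For $r\notin\{0,1,2\}$, the eigenvalues of
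its Hessian are $\psi''(r)$ and $\psi'(r)/r$, and both lie in $[-1,1]$.

For $u\in K$, let $r_i=r_i(x):=\|x_i-u_i\|/a_i$ for $1\le i\le N$, and let
$r_0:=0$. The links and the objective are
\begin{equation}\label{eq:f}
 \boxed{\;
 \ell_i(x):=a_i^2\,\psi(4r_{i-1})\,\psi(r_i/4),\qquad
 f_u(x):=D(x)+\sum_{i=1}^N\bigl(a_i^2-\ell_i(x)\bigr).\;}
\end{equation}

\begin{lemma}\label{lem:smooth}
For every $u\in K$, the function $f_u$ is $40$-smooth, $f_u^\star=f_u(u)=0$, and
$f_u(0)\le\Delta$. Moreover, $\|\nabla\ell_i(x)\|^2\le19a_i^2$ for all $i$ and
$x$.
\end{lemma}

\begin{proof}
The terms $D$ and $a_i^2-\ell_i$ are nonnegative and vanish at $u$. Since
$D(0)=0$, \eqref{eq:tail} gives $f_u(0)\le ma_0^2=\Delta$.

Put $b=4/a_i$ and $c=1/(4a_i)$. As a function of $x$, the gate
$\psi(4r_{i-1})$ is $b$-Lipschitz and $b^2$-smooth, because $a_{i-1}\ge a_i$.
The well $\psi(r_i/4)$ is $c$-Lipschitz and $c^2$-smooth. Both take values in
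$[0,1]$, so their product is $(b+c)$-Lipschitz and $(b+c)^2$-smooth. Since
$a_i^2(b+c)^2=(17/4)^2<19$, the link $\ell_i$ is $19$-smooth and obeys the
gradient bound. The odd links depend on pairwise disjoint sets of blocks, so
their sum is $19$-smooth. The same holds for the even links, and
$1+19+19\le40$.
\end{proof}

\begin{lemma}\label{lem:pl}
For all $u\in K$ and $x\in\R^d$, we have $2\mu f_u(x)\le\|\nabla f_u(x)\|^2$.
\end{lemma}

\begin{proof}
Write $g=\nabla f_u(x)$, and let $p_i$ be the projection of $x_i$ onto $K_i$.
Each link depends on $x_i$ only through $\|x_i-u_i\|$ and is nonincreasing in
this distance. Hence
\[
 g_i=(x_i-p_i)+\lambda_i(x_i-u_i),
\]
where each link makes a nonnegative contribution to the scalar $\lambda_i$.
Since $u_i\in K_i$, the projection inequality gives
$\langle x_i-p_i,x_i-u_i\rangle\ge0$. So $\|g_i\|$ is at least the norm of
either summand. We claim that
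\begin{equation}\label{eq:pull}
 a_ir_i=\|x_i-u_i\|\le32\|g_i\|
 \qquad\text{whenever $r_i\ge4$ or $r_{i-1}\le\tfrac14$.}
\end{equation}
If $r_i\ge4$, then $\|x_i-p_i\|\ge a_ir_i-2a_i\ge a_ir_i/2$. If $r_i<4$ and
$r_{i-1}\le1/4$, then $\ell_i=\psi(4r_{i-1})\,(a_i^2-\|x_i-u_i\|^2/32)$ with
$\psi(4r_{i-1})\ge1/2$, so $\lambda_i\ge1/32$. This proves \eqref{eq:pull}.

Suppose that some index $j$ has $r_j>1/4$, and take the smallest. Then
\eqref{eq:pull} applies to every $i\le j$. In particular,
$a_j\le4a_jr_j\le2^7\|g\|$. Every index $i$ not covered by \eqref{eq:pull} has
$i>j$ and $r_i<4$. By \eqref{eq:tail},
\[
 \|x-u\|^2\le2^{10}\|g\|^2+16\sum_{i>j}a_i^2
 \le(2^{10}+2^{18}m)\|g\|^2\le257\cdot2^{10}\,m\|g\|^2 .
\]
If there is no such $j$, then \eqref{eq:pull} covers every index and the last
bound holds as well. Finally, $u$ minimizes the $40$-smooth function $f_u$, so
$f_u(x)\le20\|x-u\|^2$. With \eqref{eq:m}, this gives
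\[
 2\mu f_u(x)\le40\mu\|x-u\|^2
 \le\frac{1600\cdot257}{2^{19}}\|g\|^2\le\|g\|^2.\qedhere
\]
\end{proof}

Thus $f_u\in\mathcal F_d(L,\mu,\Delta_0)$ for every $u\in K$.

\subsection{Bernoulli-thinned oracle and random centers}

Define the progress of a point by
\[
 k(x):=\max\{0\le i\le N:\ r_i(x)<\tfrac12\}.
\]
If $i\ge k(x)+2$, the gate of link $i$ vanishes at $x$. Then $x$ minimizes the
nonnegative function $\ell_i$, so
\begin{equation}\label{eq:closed}
 \ell_i(x)=0\quad\text{and}\quad\nabla\ell_i(x)=0\qquad(i\ge k(x)+2).
\end{equation}
Let $\xi\sim\mathrm{Bernoulli}(q)$, where
\begin{equation}\label{eq:q}
 \frac1q:=\max\Bigl\{1,\Bigl(\frac{\sigma^2}{2^{30}\mu\Delta}\Bigr)^{\theta_\alpha}\Bigr\}.
\end{equation}
With the convention $\ell_{N+1}:=0$, define for $0\le k\le N$
\[
 H_k(x,\xi):=\nabla D(x)-\sum_{i=1}^k\nabla\ell_i(x)
 -\frac\xi q\nabla\ell_{k+1}(x),
 \qquad G_u(x,\xi):=H_{k(x)}(x,\xi).
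\]
Note that $H_k(\cdot,\xi)$ involves only the centers $u_i$ with $i\le k+\xi$.

\begin{lemma}\label{lem:oracle}
For every $u\in K$, we have $G_u\in\mathcal O_{\alpha,\sigma}(f_u)$.
\end{lemma}

\begin{proof}
By \eqref{eq:closed}, the error is
$G_u(x,\xi)-\nabla f_u(x)=(1-\xi/q)\nabla\ell_{k(x)+1}(x)$. It has mean zero,
and it vanishes if $q=1$. Suppose $q<1$. We have
$\E|1-\xi/q|^\alpha\le1+q^{1-\alpha}\le2^\alpha q^{1-\alpha}$.
Lemma~\ref{lem:smooth} and \eqref{eq:m} give
$\|\nabla\ell_i\|^2\le19\Delta/m\le2^{28}\mu\Delta$. The $\alpha$-moment of the
error is therefore at most
$q^{1-\alpha}(2^{30}\mu\Delta)^{\alpha/2}=\sigma^\alpha$.
\end{proof}

The next lemma says that, barring a lucky guess, each unit of progress costs one
successful coin flip.

\begin{lemma}\label{lem:hide}
Draw each $u_i$ uniformly from $K_i$, independently of each other, of the seed,
and of the coins $\xi_t$. Run any algorithm with budget $T$ on $G_u$, and put
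$S_t:=\xi_1+\dots+\xi_t$, with $S_0:=0$. Then
\[
 \Pp\bigl(k(\widehat x_T)>S_T\bigr)\le N(T+1)2^{-n}.
\]
\end{lemma}

\begin{proof}
Fix the seed and the coins, so that only $u$ is random. Consider an auxiliary
run of the algorithm, with queries and output $y^1,\dots,y^{T+1}$, in which the
reply to $y^t$ is
\[
 H_{k_t}(y^t,\xi_t),\qquad
 k_t:=\max\{0\le i\le\min(S_{t-1},N):\ r_i(y^t)<\tfrac12\}.
\]
This reply is determined by $y^t$ and the centers $u_i$ with
$i\le S_{t-1}+\xi_t=S_t$. By induction, $y^t$ is a function of
$(u_i)_{i\le S_{t-1}}$ alone. For $S_{t-1}<i\le N$, the center $u_i$ is thus
independent of $y^t$. A ball of radius $a_i/2$, wherever it is placed, contains
at most a fraction $2^{-n}$ of the volume of $K_i$. Hence
\[
 \Pp\bigl(r_i(y^t)<\tfrac12\bigr)\le2^{-n}\qquad(S_{t-1}<i\le N).
\]
By a union bound, with probability at least $1-N(T+1)2^{-n}$ we have
$k(y^t)\le S_{t-1}$ for all $t\le T+1$. On this event $k_t=k(y^t)$, so every
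auxiliary reply equals $G_u(y^t,\xi_t)$. The auxiliary run is then the true run,
and $k(\widehat x_T)=k(y^{T+1})\le S_T$. Averaging over the seed and the coins
finishes the proof.
\end{proof}

\subsection{Completion of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Delta=\Delta_0$ if $A_\epsilon\ge2^{-42\theta_\alpha}Q_\epsilon$, and
$\Delta=e^8\epsilon$ otherwise. Put
\[
 \Lambda:=\log(\Delta/\epsilon)\in[8,A_\epsilon],\qquad
 N:=\lfloor m\Lambda\rfloor .
\]
In the first case $\Lambda/q\ge A_\epsilon$. In the second, \eqref{eq:q} and
$e^8\le2^{12}$ give $\Lambda/q\ge2^{-42\theta_\alpha}Q_\epsilon$. So in both
cases $T_\epsilon\le2\kappa\Lambda/q$, and
$\E S_T=qT\le2^{-33}\kappa\Lambda=m\Lambda/16$. By Markov's inequality,
\[
 \Pp(S_T>m\Lambda/2)\le\tfrac18 .
\]
Next, $N\le2^{-29}\kappa A_\epsilon$, so $d/N\ge2^{29}\log T_\epsilon$. In
particular, $N\le d$ and $2^n\ge T_\epsilon^2$. Since $8N\le T_\epsilon$ and
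$T+1\le T_\epsilon$, Lemma~\ref{lem:hide} gives
\[
 \Pp\bigl(k(\widehat x_T)>S_T\bigr)\le\tfrac18 .
\]
Hence $k:=k(\widehat x_T)\le m\Lambda/2$ with probability at least $3/4$. On
this event, \eqref{eq:closed} together with $m\ge1$ and $\Lambda\ge8$ yields
\[
 f_u(\widehat x_T)-f_u^\star\ge\sum_{i=k+2}^Na_i^2
 \ge\frac\Delta m\int_{m\Lambda/2+2}^{m\Lambda}e^{-s/m}\,ds
 =\epsilon\bigl(e^{\Lambda/2-2/m}-1\bigr)\ge(e^2-1)\epsilon>6\epsilon .
\]
The probability above is an average over $u$, so it is at least $3/4$ for some
fixed $u\in K$. The pair $(f_u,G_u)$ is admissible by
Lemmas~\ref{lem:smooth}--\ref{lem:oracle}. Since the gap is nonnegative, its
expectation on this instance is at least $\frac34\cdot6\epsilon>\epsilon$.
\end{proof}

\end{document}
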